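# A SEPARATION PROOF OF THE MINIMAX MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vinter's maximum principle for optimal control problems in which the cost is the worst case over a compact metric space of parameters. As in the original theorem, the dynamics are bounded, Lipschitz in the state and continuous in the parameter in an integral sense. The cost is continuous and Lipschitz in the state, the endpoint sets are closed, and the costates belong to a closed, convexified set of adjoint arcs. The hypothesis that the endpoint sets vary continuously is not needed. A misprint in the published definition of the active parameters is corrected. The proof combines a mean value lemma for Lipschitz differential equations with a single separation argument. It uses no variational principle, no approximating control problems and no previously known maximum principle.

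**Key words.** minimax optimal control, maximum principle, nonsmooth analysis, separation of convex sets

**AMS subject classifications.** 49K35, 49K15, 49J52

## 1. Introduction.

Our aim is a short, self-contained proof of the minimax maximum principle of Vinter [12, Theorem 3.1]. That theorem concerns a family of control systems, indexed by an unknown parameter and driven by one common control.

Let $(\mathcal A,\rho_{\mathcal A})$ be a compact metric space. The remaining data are functions $f:[0,1]\times R^n\times R^m\times\mathcal A\to R^n$ and $g:R^n\times\mathcal A\to R$, a point $x_0\in R^n$, sets $\Omega(t)\subset R^m$ and closed sets $C(\alpha)\subset R^n$. Let $\mathcal U$ be the set of measurable functions $u$ with $u(t)\in\Omega(t)$ a.e. The problem is

$$
(\mathrm P)\quad\begin{cases}
\text{Minimize } \sup_{\alpha\in\mathcal A} g(x(1;\alpha),\alpha)\\
\quad\text{over } u\in\mathcal U \text{ and arcs } x(\cdot;\alpha)\in W^{1,1}\text{ such that, for every }\alpha\in\mathcal A,\\
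\dot x(t;\alpha)=f(t,x(t;\alpha),u(t),\alpha)\ \text{ a.e.},\qquad x(0;\alpha)=x_0,\\
x(1;\alpha)\in C(\alpha).
\end{cases}
$$

A pair $(u,\{x(\cdot;\alpha)\})$ satisfying the differential equations and initial conditions is a *process*. It is *feasible* if the endpoint constraints also hold. A feasible process $(\bar u,\{\bar x(\cdot;\alpha)\})$ is a *strong local minimizer* if, for some $\epsilon>0$, no feasible process with $\sup_\alpha\|x(\cdot;\alpha)-\bar x(\cdot;\alpha)\|_C\le\epsilon$ has lower cost.

The theorem provides a probability measure on $\mathcal A$ and a family of costate arcs for which $\bar u$ maximizes the averaged Hamiltonian. The proof in [12] builds a sequence of finite parameter problems, using Ekeland's theorem twice for each, and applies the nonsmooth maximum principle to them. It then takes a limit of measures, by a convergence result for measures with multifunction-valued densities, and a further weak limit in a Hilbert space of costate families.

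The proof below treats one parameter value at a time. A small variation of $\bar u$ cannot improve on $\bar u$, so for some $\alpha$ it either violates the constraint or fails to lower the cost. A mean value lemma turns this fact into an inequality involving one adjoint arc for that $\alpha$. The Hahn–Banach theorem then gives a probability measure on *pairs* (parameter, adjoint arc). Its marginal is the required measure, and its conditional means are the required costates.

Several parts of this argument have a history. Obtaining measure multipliers by separation goes back to Dubovitskii and Milyutin [4]. The closest predecessor is Warga [13, Chapters IX and X], who treats minimax problems by convexifying the controls and separating. As noted in [12], those results require smooth dynamics and convex endpoint sets with interior. Rapid switching between controls is also classical [13]. Averages of limiting gradients over active parameters occur in Clarke's formula for the generalized gradient of a pointwise maximum [3, section 2.8]. Our mean value lemma adapts the use of Rademacher's and Fubini's theorems in [3, Theorem 2.5.1]. The almost everywhere differentiability of flows, on which it rests, is known in greater generality [7]. What we add is the use of this lemma, together with separation on the space of pairs, to handle Lipschitz data and arbitrary closed endpoint sets directly.

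Other work addresses variants of (P). Nonsmooth adverse control problems are studied by Warga [14], using derivate containers, and by Palladino [8], using mollification and the smooth theory. State constraints are considered in [6] and mixed constraints in [9]. Bettiol and Khalil [1] adapt the method of [12] to average costs. Scagliotti [11] treats smooth control-affine systems without endpoint constraints by $\Gamma$-convergence of finite parameter problems.

We close with notation. $B$ is the closed Euclidean unit ball, and $B_{\mathcal A}(\alpha,\epsilon)$ is a closed ball in $\mathcal A$. The supremum norm is $\|\cdot\|_C$, and $d_C$ is the distance to a set $C$. The symbols $\mathcal L$, $\mathcal B^m$ and $\mathcal B_{\mathcal A}$ denote the Lebesgue subsets of $[0,1]$ and the Borel subsets of $R^m$ and $\mathcal A$. We write $N_C$ for the limiting normal cone and $\partial$ for the limiting subdifferential. Only two of their properties are needed [10, Chapters 6 and 8]:

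- If $b$ is a nearest point of $C$ to $y\notin C$, then $(y-b)/|y-b|\in N_C(b)$.
- If a Lipschitz function $\varphi$ is differentiable at $y$, then $\nabla\varphi(y)\in\partial\varphi(y)$.

## 2. The minimax maximum principle.

Fix a strong local minimizer $(\bar u,\{\bar x(\cdot;\alpha)\})$, and put

$$
M:=\sup_{\alpha\in\mathcal A}g(\bar x(1;\alpha),\alpha),\qquad H(t,x,p,u,\alpha):=p\cdot f(t,x,u,\alpha).
$$

For $\epsilon>0$ define

$$
G_\epsilon(x,\alpha):=\begin{cases}\partial_xg(x,\alpha)&\text{if } g(x,\alpha)\ge M-\epsilon,\\ \emptyset&\text{otherwise,}\end{cases}
\qquad N(x,\alpha):=\{\xi\in N_{C(\alpha)}(x)\mid |\xi|=1\}. \tag{2.1}
$$

Let $Q_\epsilon(\alpha)$ consist of the arcs $p\in W^{1,1}([0,1];R^n)$ such that

$$
-\dot p(t)\in\bigcup_{x\in\bar x(t;\alpha)+\epsilon B}\mathrm{co}\,\partial_xH(t,x,p(t),\bar u(t),\alpha)\quad\text{a.e.}, \tag{2.2}
$$

$$
-p(1)\in\bigcup_{x\in\bar x(1;\alpha)+\epsilon B}\ \bigcup_{r\in[0,1]}\big(rG_\epsilon(x,\alpha)+(1-r)N(x,\alpha)\big). \tag{2.3}
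$$

As in [12], we use the convention $0\cdot\emptyset=\{0\}$. The sets $Q_\epsilon(\alpha)$ increase with $\epsilon$. Finally, put

$$
\overline Q_0(\alpha):=\bigcap_{\epsilon>0}\overline{\mathrm{co}}\Big(\bigcup_{\alpha'\in B_{\mathcal A}(\alpha,\epsilon)}Q_\epsilon(\alpha')\Big),
$$

where the closure is in the norm of $W^{1,1}$.

The hypotheses are the first four of [12]. They involve a number $\delta>0$.

**(S1)** For every $x$, the function $f(\cdot,x,\cdot,\cdot)$ is $\mathcal L\times\mathcal B^m\times\mathcal B_{\mathcal A}$ measurable. The graph of $\Omega$ is a Borel set.

**(S2)** There are a nonnegative $k_f\in L^1$ and a constant $c_f>0$ such that, for $t$ outside a null set,

$$|f(t,x,u,\alpha)-f(t,x',u,\alpha)|\le k_f(t)|x-x'|,\qquad |f(t,x,u,\alpha)|\le c_f$$

whenever $\alpha\in\mathcal A$, $u\in\Omega(t)$ and $x,x'\in\bar x(t;\alpha)+\delta B$.

**(S3)** The function $g$ is continuous, and $g(\cdot,\alpha)$ is Lipschitz on $\bar x(1;\alpha)+\delta B$ with a constant $k_g$ independent of $\alpha$.

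**(S4)** For some function $\theta\ge0$ with $\lim_{s\downarrow0}\theta(s)=0$, and all $\alpha,\alpha'\in\mathcal A$,

$$\int_0^1\sup_{x\in\bar x(t;\alpha)+\delta B,\ u\in\Omega(t)}|f(t,x,u,\alpha)-f(t,x,u,\alpha')|\,dt\le\theta(\rho_{\mathcal A}(\alpha,\alpha')).$$

**THEOREM 2.1.** *Suppose that* (S1)–(S4) *hold at a strong local minimizer $(\bar u,\{\bar x(\cdot;\alpha)\})$ of* (P). *Then there are a Radon probability measure $\Lambda$ on $\mathcal A$ and arcs $p(\cdot;\alpha)\in W^{1,1}$, bounded and jointly Borel measurable in $(t,\alpha)$, such that*

$$p(\cdot;\alpha)\in\overline Q_0(\alpha)\quad\text{for }\Lambda\text{-a.e. }\alpha \tag{2.4}$$

*and, for a.e. $t\in[0,1]$,*

$$
\int H(t,\bar x(t;\alpha),p(t;\alpha),\bar u(t),\alpha)\,\Lambda(d\alpha)=\max_{u\in\Omega(t)}\int H(t,\bar x(t;\alpha),p(t;\alpha),u,\alpha)\,\Lambda(d\alpha). \tag{2.5}
$$

The same argument gives the version for functional inequality constraints [12, Theorem 3.3(b)].

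**THEOREM 2.2.** *Under the hypotheses of Theorem* 2.1, *suppose that*

$$C(\alpha)=\{x\mid\psi_j(x,\alpha)\le0,\ j=1,\dots,\ell\},$$

*where each $\psi_j(\cdot,\alpha)$ is Lipschitz on $\bar x(1;\alpha)+\delta B$ with a common constant $k_\psi$. Then the conclusions of Theorem* 2.1 *also hold with $N(x,\alpha)$ replaced by the union of the sets $\partial_x\psi_j(x,\alpha)$ over those $j$ for which $\psi_j(x,\alpha)\ge0$.*

## 3. Discussion.

Theorem 2.1 is [12, Theorem 3.1] without the hypothesis (S5), which requires $\alpha\mapsto d_{C(\alpha)}(x)$ to be continuous. Our proof never compares endpoint sets belonging to different parameters.

Two misprints in [12] have been corrected. First, the center $\bar x(t;\alpha)$ in (S4) is printed there as $\bar x(t)$. Second, the level $M$ in (2.1) is printed as $\max_{\alpha'}g(x,\alpha')$, with $x$ held fixed. The intended level is $M$: it is the one used in the penalty functionals of [12, section 6.1] and in [12, Proposition 5.1]. The following example shows that the printed level cannot be taken literally.

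**EXAMPLE 3.1.** Take $n=m=1$, $\mathcal A=\{-1,1\}$, $x_0=0$, $\Omega(t)=\{0\}$, $f=\alpha$, $g(x,\alpha)=-\alpha x$ and $C(\alpha)=R$. All the hypotheses hold, and the only process has $\bar x(1;\alpha)=\alpha$. If $|x-\alpha|\le\epsilon<1/2$, then

$$\max_{\alpha'}g(x,\alpha')-g(x,\alpha)=2|x|>\epsilon.$$

With the printed level, $G_\epsilon(x,\alpha)$ would be empty, and $N(x,\alpha)$ is empty too. Thus $\overline Q_0(\alpha)$ would be empty for both parameters, and no probability measure could satisfy (2.4).

The convex hull in $\overline Q_0$ cannot be omitted in general [12, Examples 4.1 and 4.2]. Our proof accounts for it directly, since each costate is a mean of limits of classical adjoint arcs along nearby trajectories. For the same reason, the proof does not give the unconvexified conditions at isolated parameter values in [12, Proposition 2.1 and Theorem 3.2]. Those are separate results, and we make no claim to simplify them.

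## 4. Proofs of Theorems 2.1 and 2.2.

Besides the classical theorems of Rademacher, Fubini and Hahn–Banach, and Gronwall's inequality, we use two textbook results of measure theory.

*Disintegration* [5, Chapter 6]. Let $\mu$ be a Borel probability measure on a product $\mathcal A\times P$ of compact metric spaces, with marginal $\Lambda$ on $\mathcal A$. There are probability measures $\mu_\alpha$ on $P$, Borel measurable in $\alpha$, such that $\mu(d\alpha,dq)=\mu_\alpha(dq)\Lambda(d\alpha)$.

*Measurable selection* [2, Chapter III]. If $\Gamma\in\mathcal L\times\mathcal B^m$, then its projection $T$ on $[0,1]$ belongs to $\mathcal L$, and there is a measurable function $v:T\to R^m$ whose graph lies in $\Gamma$.

We begin with the mean value lemma. Let $F:[0,1]\times R^n\to R^n$ be bounded, measurable in $t$, and Lipschitz in $x$ with constant $k(t)$, where $k\in L^1$. Given $w\in L^1([0,1];R^n)$, let $y(\cdot;a,s)$ solve

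$$\dot y=F(t,y)+s\,w(t),\qquad y(0)=a.$$

With $L:=\exp\|k\|_{L^1}$, Gronwall's inequality gives

$$\|y(\cdot;a,s)-y(\cdot;a',s')\|_C\le L\big(|a-a'|+|s-s'|\,\|w\|_{L^1}\big). \tag{4.1}$$

**LEMMA 4.1.** *Let $\varphi:R^n\to R$ be Lipschitz, let $\eta\in R$, and suppose that*

$$\varphi(y(1;x_0,1))-\varphi(y(1;x_0,0))>-\eta.$$

*Then there are $a$ arbitrarily close to $x_0$ and $s\in(0,1)$ such that, for $y=y(\cdot;a,s)$, the derivatives $F_x(t,y(t))$ (for a.e. $t$) and $\nabla\varphi(y(1))$ exist, and the solution of*

$$-\dot p=F_x(t,y(t))^Tp,\qquad -p(1)=\nabla\varphi(y(1)) \tag{4.2}$$

*satisfies $\int_0^1p\cdot w\,dt<\eta$.*

*Proof.* For fixed $(t,s)$, the map $a\mapsto y(t;a,s)$ has a Lipschitz inverse, found by solving the equation backward. Preimages of null sets under this map are therefore null. By Rademacher's theorem, $F(t,\cdot)$ is differentiable at $y(t;a,s)$ for a.e. $a$, and $\varphi$ is differentiable at $y(1;a,s)$ for a.e. $a$. The exceptional sets are jointly measurable in $(t,a,s)$, because differentiability can be tested with countably many difference quotients. By Fubini's theorem, almost every $a$ has the following property: for a.e. $s\in(0,1)$, the derivatives in the statement exist.

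Fix such an $a$ and $s$, and put $z_\tau:=(y(\cdot;a,s+\tau)-y)/\tau$. By (4.1), these arcs are uniformly bounded. Consequently

$$\dot z_\tau=F_x(t,y(t))z_\tau+w+e_\tau,\qquad z_\tau(0)=0,$$

where $e_\tau(t)\to0$ a.e. as $\tau\to0$, and $|e_\tau|$ is bounded by a fixed multiple of $k$. By (4.2) and dominated convergence,

$$p(1)\cdot z_\tau(1)=\int_0^1p\cdot(w+e_\tau)\,dt\ \longrightarrow\ \int_0^1p\cdot w\,dt.$$

Since $\varphi$ is differentiable at $y(1)$, the Lipschitz function $\Phi_a(\cdot):=\varphi(y(1;a,\cdot))$ has derivative $-\int_0^1p\cdot w\,dt$ at $s$.

If $a$ is close enough to $x_0$, then $\Phi_a(1)-\Phi_a(0)>-\eta$. Hence $\Phi_a'(s)>-\eta$ for all $s$ in a set of positive measure, and the lemma follows. $\square$

### 4.1. Proof of Theorem 2.1.

**Step 1: Preliminaries.** Decrease $\delta$ so that (S2)–(S4) also hold for some larger radius, and so that the reference process is minimizing among feasible processes within distance $\delta$. Discard the null set in (S2). Write

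$$k:=k_f,\quad L:=\exp\|k\|_{L^1},\quad R_0:=L\max\{1,k_g\},\quad \bar f(t,u,\alpha):=f(t,\bar x(t;\alpha),u,\alpha).$$

Take $\alpha,\alpha'$ so close that $\theta:=\theta(\rho_{\mathcal A}(\alpha,\alpha'))<\delta/L$. Let $\omega(t)$ be the integrand in (S4), and put $d(t):=|\bar x(t;\alpha)-\bar x(t;\alpha')|$. As long as $d(t)\le\delta$,

$$|\bar f(t,u,\alpha)-\bar f(t,u,\alpha')|\le\omega(t)+k(t)d(t)\quad\text{for all }u\in\Omega(t). \tag{4.3}$$

With $u=\bar u(t)$, Gronwall's inequality gives $d\le L\theta<\delta$ up to the first time at which $d=\delta$. So there is no such time, and $d\le L\theta$ throughout. In particular, $\bar x$ is jointly continuous and $M$ is finite.

If $\xi(t,\alpha)$ is continuous and $|\xi-\bar x|\le\delta$, then $f(t,\xi(t,\alpha),u,\alpha)$ is jointly measurable on $\{u\in\Omega(t)\}$. To see this, approximate $\xi$ uniformly by finitely valued Borel functions and use (S1) and (S2). In particular, $\bar f$ is jointly measurable there.

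Let $P$ be the set of arcs $p$ such that

$$\|p\|_C\le R_0,\qquad |p(t)-p(s)|\le R_0\int_s^tk\quad\text{for } s<t.$$

It is a convex subset of $W^{1,1}$, and it is compact in the uniform norm, with which we equip it. For $u\in\mathcal U$ define a function on $\mathcal A\times P$ by

$$h_u(\alpha,p):=\int_0^1p(t)\cdot\big[\bar f(t,u(t),\alpha)-\bar f(t,\bar u(t),\alpha)\big]\,dt.$$

By (4.3), for $\alpha,\alpha'$ as above,

$$|h_u(\alpha,p)-h_u(\alpha',p')|\le2c_f\|p-p'\|_C+2R_0(1+L\|k\|_{L^1})\,\theta.$$

Thus the family $\{h_u\mid u\in\mathcal U\}$ is equicontinuous.

Finally, as in [12], compose $f(t,\cdot,u,\alpha)$ and $g(\cdot,\alpha)$ with the nearest point projections onto $\bar x(t;\alpha)+\delta B$ and $\bar x(1;\alpha)+\delta B$. The bounds in (S2) and (S3) then hold for all $x,x'$, and every control generates a unique process. This does not affect $h_u$, the processes within distance $\delta$, or the sets $Q_\epsilon(\alpha)$ for $\epsilon<\delta$.

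For $0<\epsilon<\delta$, let $K_\epsilon$ be the closure of $\{(\alpha,p)\in\mathcal A\times P\mid p\in Q_\epsilon(\alpha)\}$. These are nested compact sets. Let $K$ be their intersection.

**Step 2: Small variations.** *For each $\epsilon\in(0,\delta)$ there is $\sigma\in(0,1)$ with the following property. If $u\in\mathcal U$ and $E:=\{t\mid u(t)\ne\bar u(t)\}$ has measure at most $\sigma$, then $h_u\le\epsilon\sigma$ at some point of $K_\epsilon$.*

Put $\beta:=3Lc_f\sigma$. Choose $\sigma$ so small that

$$2\beta\le\epsilon,\qquad 2k_g\beta+\frac{\epsilon\sigma}2\le\epsilon,\qquad 2R_0\beta\int_Ek\le\frac{\epsilon\sigma}2 \tag{4.4}$$

for every set $E$ of measure at most $\sigma$. The last condition can be met because $\beta/\sigma$ is constant and $k$ is integrable.

Let $\{x(\cdot;\alpha)\}$ be the trajectories generated by $u$. For any given $\alpha$, take

$$F(t,x):=f(t,x,\bar u(t),\alpha),\qquad w(t):=f(t,x(t;\alpha),u(t),\alpha)-f(t,x(t;\alpha),\bar u(t),\alpha).$$

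Then $y(\cdot;x_0,0)=\bar x(\cdot;\alpha)$, $y(\cdot;x_0,1)=x(\cdot;\alpha)$ and $\|w\|_{L^1}\le2c_f\sigma$. By (4.1),

$$\|y(\cdot;a,s)-\bar x(\cdot;\alpha)\|_C\le\beta\quad\text{for }|a-x_0|\le c_f\sigma,\ 0\le s\le1. \tag{4.5}$$

In particular, the process generated by $u$ lies within $\delta$ of the minimizer. It is therefore infeasible, or its cost is at least $M$. In each case we apply Lemma 4.1, with $|a-x_0|\le c_f\sigma$, to obtain arcs $y$ and $p$.

*Case (i): $x(1;\alpha)\notin C(\alpha)$ for some $\alpha$.* Take $\varphi=d_{C(\alpha)}$ and $\eta=0$. The lemma gives $\int p\cdot w<0$. Hence $p\ne0$, and so $\nabla\varphi(y(1))\ne0$. Since $\varphi$ is minimal on $C(\alpha)$, it follows that $y(1)\notin C(\alpha)$.

Let $b$ be a nearest point of $C(\alpha)$ to $y(1)$. The function $|\cdot-b|-\varphi$ is nonnegative and vanishes at $y(1)$, so its gradient there is zero. Thus

$$-p(1)=\frac{y(1)-b}{|y(1)-b|}\in N(b,\alpha).$$

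Moreover $|y(1)-b|\le|y(1)-\bar x(1;\alpha)|\le\beta$, so $|b-\bar x(1;\alpha)|\le2\beta\le\epsilon$. This is (2.3) with $r=0$.

*Case (ii): the cost is at least $M$.* Choose $\alpha$ with $g(x(1;\alpha),\alpha)>M-\epsilon\sigma/2$. Since $g(\bar x(1;\alpha),\alpha)\le M$, the lemma applies with $\varphi=g(\cdot,\alpha)$ and $\eta=\epsilon\sigma/2$. By (4.4) and (4.5),

$$g(y(1),\alpha)\ge M-\epsilon\sigma/2-2k_g\beta\ge M-\epsilon.$$

Therefore $-p(1)=\nabla\varphi(y(1))\in G_\epsilon(y(1),\alpha)$. This is (2.3) with $r=1$.

In both cases, (4.2) and (4.5) imply (2.2). Also $|p(1)|\le\max\{1,k_g\}$ and $|\dot p|\le k|p|$, so $p\in P$. Hence $(\alpha,p)\in K_\epsilon$.

The function $w(t)$ differs from $\bar f(t,u(t),\alpha)-\bar f(t,\bar u(t),\alpha)$ by at most $2\beta k(t)$ on $E$, and both vanish off $E$. Since $\int p\cdot w<\epsilon\sigma/2$, we conclude from (4.4) that

$$h_u(\alpha,p)\le\int_0^1p\cdot w\,dt+2R_0\beta\int_Ek\le\epsilon\sigma.$$

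**Step 3: Convex combinations.** *Every finite convex combination $h=\sum_j\lambda_jh_{u_j}$, with $u_j\in\mathcal U$, is nonpositive at some point of $K$.*

Fix $\epsilon\in(0,\delta)$ and take $\sigma$ from Step 2. Divide $[0,\sigma)$ into intervals $I_j$ of lengths $\sigma\lambda_j$. For $i=1,2,\dots$, let $E_j^i$ be the set of $t\in[0,1]$ for which the fractional part of $it$ lies in $I_j$. Define $v_i\in\mathcal U$ to equal $u_j$ on $E_j^i$ and $\bar u$ elsewhere. Then $v_i$ differs from $\bar u$ on a set of measure at most $\sigma$.

For every $\phi\in L^1$,

$$\int_{E_j^i}\phi\,dt\ \longrightarrow\ \sigma\lambda_j\int_0^1\phi\,dt\qquad\text{as } i\to\infty.$$

This is clear for step functions and follows in general by density. Hence $h_{v_i}\to\sigma h$ pointwise on $\mathcal A\times P$. By equicontinuity, the convergence is uniform.

Step 2 gives $\min_{K_\epsilon}h_{v_i}\le\epsilon\sigma$ for every $i$, and so $\min_{K_\epsilon}h\le\epsilon$. The nested compact sets $K_\epsilon\cap\{h\le\epsilon\}$ are thus nonempty. Any point of their intersection proves the claim. In particular, $K\neq\emptyset$.

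**Step 4: Separation.** By Step 3, the convex hull of $\{h_u|_K\mid u\in\mathcal U\}$ does not meet the open convex cone of strictly positive continuous functions on $K$. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonnegative on this cone and nonpositive on the hull. After normalization, it is represented by a probability measure $\mu$ on $K$, and

$$\int_Kh_u\,d\mu\le0\qquad\text{for all }u\in\mathcal U. \tag{4.6}$$

Write $\mu(d\alpha,dq)=\mu_\alpha(dq)\Lambda(d\alpha)$, and define

$$p(t;\alpha):=\int_Pq(t)\,\mu_\alpha(dq).$$

Each $p(\cdot;\alpha)$ belongs to $P$. The function $p$ is continuous in $t$ and Borel in $\alpha$, hence jointly Borel.

To prove (2.4), fix an $\alpha$ for which $\mu_\alpha$ is carried by $\{q\mid(\alpha,q)\in K\}$. This holds for $\Lambda$-a.e. $\alpha$. For $\epsilon\in(0,\delta)$, put

$$S:=\mathrm{co}\bigcup_{\alpha'\in B_{\mathcal A}(\alpha,\epsilon)}\big(Q_\epsilon(\alpha')\cap P\big).$$

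Since $K\subset K_\epsilon$, the measure $\mu_\alpha$ is carried by the uniform closure of $S$. That set is closed and convex, so it contains the mean $p(\cdot;\alpha)$.

Uniform convergence $q_i\to q$ in $P$ implies weak convergence in $W^{1,1}$. Indeed, $\int(\dot q_i-\dot q)\cdot\phi\,dt\to0$ for step functions $\phi$. This extends to all $\phi\in L^\infty$, because $|\dot q_i-\dot q|\le2R_0k$ and step functions are dense in $L^1(k\,dt)$. Thus $p(\cdot;\alpha)$ lies in the weak $W^{1,1}$ closure of $S$, which equals its norm closure because $S$ is convex. Since $\epsilon$ is arbitrarily small, (2.4) follows.

To prove (2.5), put

$$\mathcal H(t,u):=\int p(t;\alpha)\cdot\bar f(t,u,\alpha)\,\Lambda(d\alpha).$$

By Step 1, this function is well defined, bounded and $\mathcal L\times\mathcal B^m$ measurable on the graph of $\Omega$. By Fubini's theorem, (4.6) becomes

$$\int_0^1\big[\mathcal H(t,u(t))-\mathcal H(t,\bar u(t))\big]\,dt\le0\qquad\text{for all }u\in\mathcal U. \tag{4.7}$$

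Apply the measurable selection theorem to

$$\Gamma:=\{(t,v)\mid v\in\Omega(t),\ \mathcal H(t,v)>\mathcal H(t,\bar u(t))\}.$$

Let $u$ equal the resulting selection on the projection $T$ of $\Gamma$, and $\bar u$ elsewhere. The integrand in (4.7) is then positive on $T$ and zero elsewhere. So $T$ is a null set, which is (2.5). $\square$

### 4.2. Proof of Theorem 2.2.

Extend the functions $\psi_j(\cdot,\alpha)$ by projection, as was done for $g$, and take $R_0:=L\max\{1,k_g,k_\psi\}$. Only case (i) of Step 2 changes.

Choose $\alpha$ and $j$ with $\psi_j(x(1;\alpha),\alpha)>0$, and apply Lemma 4.1 with $\varphi=\max\{\psi_j(\cdot,\alpha),0\}$ and $\eta=0$. As before, $\nabla\varphi(y(1))\ne0$, so $y(1)$ does not minimize $\varphi$. Hence $\psi_j(y(1),\alpha)>0$, and $\varphi$ coincides with $\psi_j(\cdot,\alpha)$ near $y(1)$. It follows that $-p(1)\in\partial_x\psi_j(y(1),\alpha)$, which is the modified condition (2.3) with $r=0$. The remaining steps apply as written. $\square$
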